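# The Externality Update Finds Optimal Tolls in an Optimal Number of Revisions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many times an operator must revise tolls to bring a non-atomic congestion game within a factor $1+\varepsilon$ of its social optimum, when the travelers' demands and admissible routes are unknown. For polynomial latencies of degree at most $d$, the answer is $\Theta(d\log(1/\varepsilon))$, whatever the size of the game. The upper bound is attained by the externality-based mechanism of Maheshwari, Kulkarni, Wu and Sastry, who proved its local asymptotic convergence in routing games. We show that its price of anarchy after $k$ revisions is at most $1/(1-(d/(d+1))^{k+1})$ on every network. For affine latencies it is exactly $4^{k+1}/(4^{k+1}-1)$. The lower bound holds for all mechanisms, including randomized ones that know every latency function and charge arbitrary non-negative tolls. The geometric rate persists when travelers are no-regret learners, up to an error proportional to their regret.

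## 1 Introduction

Charging each traveler for the delay imposed on others makes selfish routing efficient. The correct charge, however, is the externality at the *optimal* flow, which an operator who does not know the travelers cannot compute. The operator has to post tolls, observe the response and revise them. Each revision disrupts the system, so the number of revisions is a basic measure of a mechanism.

Maheshwari, Kulkarni, Wu and Sastry [1] study a simple rule: move each toll part of the way toward the externality currently measured on its edge. They prove that the fixed point is socially optimal and, in routing games, that it is locally attracting under a regularity condition. This leaves three questions. Does the rule work when started from an untolled network? How many revisions does it need? Could a more elaborate mechanism need fewer?

We answer all three. First, with step size $1/(d+1)$, no revision increases the social cost, and $(d+1)\ln(1+1/\varepsilon)$ revisions give a $(1+\varepsilon)$-optimal flow (Theorem 1(i)). The bound does not involve the network, the demands or the latency coefficients. For the quartic latencies used in traffic engineering, twenty revisions bring every network within one percent of optimal.

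Second, no mechanism improves on this by more than a constant factor: $\frac{d}{30}\ln\frac{1}{720\varepsilon}$ revisions are necessary (Theorem 1(ii)). This is the main technical result. The social cost has condition number $O(d)$ relative to the potential of the game, so one might expect momentum to reduce $d$ to $\sqrt d$, or a Newton-type method to converge superlinearly. Neither is possible uniformly over games, even with memory, randomization and coordination across edges.

We also compute the worst case of the rule exactly at both ends of the range of $d$ (Proposition 3). For affine latencies the successive prices of anarchy are $4/3,\ 16/15,\ 64/63,\dots$. For large $d$, the price of anarchy after $td$ revisions tends to $1/(1-\exp(-t))$. Finally, travelers need not be at equilibrium. We prove global convergence for every learning rule that tracks equilibria (Proposition 2), and a finite-time bound for no-regret learners (Proposition 4).

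Sec. 2 describes the model. Sec. 3 treats general potential games, Sec. 4 treats congestion games, and Sec. 5 concludes. The longer proofs are in the appendices.

### 1.1 Related Works

**Adaptive Pricing:** The externality update is analyzed in [1] and, for parallel links, in [2]. For latencies $b+cw^d$ it is an instance of $\Delta$-tolling [3]. Trial-and-error pricing averages observed flows instead of externalities, and converges asymptotically [4, 5]. The recent social-gradient method [6] converges asymptotically in strongly monotone games with an interior optimum. To our knowledge, this literature contains neither a network-independent finite-time bound nor a lower bound over all mechanisms.

**Learning Tolls from Equilibrium Queries:** The algorithms of [7, 8, 9] learn tolls without knowing the latencies, using a number of queries polynomial in the number of edges. Their feedback excludes the slopes of the latencies, so their bounds are not directly comparable with ours. We show that the slope measurements assumed in [1] remove all dependence on the size of the game.

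**Price of Anarchy:** The bound $4/3$ is due to Roughgarden and Tardos [10]. Chen and Kempe [11] study travelers who internalize a fixed fraction of the externality of the *current* flow. The two exact values in Proposition 3 have the same form as their bounds, although our tolls are constants computed from *past* flows.

**First-order Methods:** The externality update can be read as a dual conditional gradient method, in the sense of [12]. Our proof of Proposition 1 adapts the relative smoothness argument of [13, 14], with the potential of the game as reference function. Lower bounds are known for Bregman methods with an adversarial reference function [15] and for Dantzig–Wolfe methods [16]. They do not apply here, because our reference function is a separable polynomial and each query solves a nonlinear program over the unknown feasible set. We use the classical device of revealing an instance one piece per query [17], with a new construction.

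### Notations

For a differentiable function $F$, let $D_F(z,x)=F(z)-F(x)-\langle\nabla F(x),z-x\rangle$. For step sizes $\beta_j\in(0,1)$, let $\lambda_k=\prod_{j<k}(1-\beta_j)$, with $\lambda_0=1$.

## 2 Model

### 2.1 Static Games

#### 2.1.1 Potential Games

A game consists of a non-empty compact convex set $X\subset\mathbb R^m$, a convex potential $P$ and a social cost $\Phi$, both continuously differentiable. The *equilibria* under an incentive $p\in\mathbb R^m$ are the minimizers of $P(x)+\langle p,x\rangle$ over $X$. They need not be unique. Let $x^\dagger$ minimize $\Phi$ over $X$, and write $\Phi^\dagger=\Phi(x^\dagger)$.

Set $\Psi=\Phi-P$. The *externality*, which is marginal social cost minus marginal private cost, is $e=\nabla\Psi$.

**Assumption 1.** For all $x,z\in X$, we have $0\le D_\Psi(z,x)\le d\,D_P(z,x)$.

#### 2.1.2 Non-atomic Congestion Games

There is a finite set $\mathcal E$ of edges, and there are finitely many populations of total mass $M$. Each population splits its mass among its *admissible routes*, which are subsets of $\mathcal E$. Multi-commodity network routing is the case in which these are the paths joining an origin-destination pair. The set $X$ consists of the feasible edge flows. Edge $a$ has a non-decreasing latency $l_a:[0,M]\to\mathbb R_+$, and

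$$
P(x)=\sum_a\int_0^{x_a}l_a(w)\,dw,\qquad \Phi(x)=\sum_a x_al_a(x_a),\qquad e_a(x)=x_al_a'(x_a).
$$

The incentive is a vector of edge tolls, and the equilibria are the Wardrop equilibria.

**Definition 1.** For an integer $d\ge1$, the game has *order $d$* if every latency is twice continuously differentiable and satisfies $0\le wl_a''(w)\le(d-1)l_a'(w)$ on $[0,M]$.

Polynomials of degree at most $d$ with non-negative coefficients qualify. In a game of order $d$, the $a$-th summand of $\Psi$ has second derivative $l_a'+wl_a''\in[0,d\,l_a']$, so Assumption 1 holds. Integrating twice from zero also gives

$$
0\le P\le\Phi\le(d+1)P. \tag{1}
$$

### 2.2 Coupled Strategy and Incentive Update

**Incentive update.** At step $k=0,1,\dots$ the operator posts $p_k$ and observes $x_k\in X$. The externality update of [1] is

$$
p_{k+1}=(1-\beta_k)p_k+\beta_k e(x_k). \tag{2}
$$

**Strategy update.** We do not fix a learning rule. We measure distance from equilibrium by the gap

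$$
g_k(z)=P(z)+\langle p_k,z\rangle-\min_{x\in X}\{P(x)+\langle p_k,x\rangle\}\ \ge 0.
$$

*Equilibrium play* means that $g_k(x_k)=0$ for all $k$. Sec. 3.2 and Sec. 4.3 drop this requirement.

**Information environment.** In a congestion game, a *mechanism* is any measurable rule, possibly randomized, that chooses $p_k$ from earlier observations. It knows $\mathcal E$ and $M$, and it observes the equilibrium flow on every route in use. It is not given the admissible routes in advance. We consider two environments.

- **(E1)** Tolls may have either sign. The operator knows all the functions $l_a'$, and learns $l_a$ entirely once edge $a$ has carried flow.
- **(E2)** Tolls are non-negative. The operator knows all the functions $l_a$.

Update (2) with $p_0=0$ is a mechanism in both environments. It uses much less than either provides, since each edge needs only its own flow and slope.

Our upper bounds hold for every selection among equilibria. In the lower bound, the operator observes the equilibrium route flow of least Euclidean norm.

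## 3 General results

The upper bounds in this section rest on one identity. It says that a revision mixes the travelers' objective with the social cost, up to a Bregman error.

**Lemma 1.** Under (2), for all $y,z\in X$,

$$
\begin{aligned}
g_{k+1}(y)-g_{k+1}(z)={}&(1-\beta_k)\big[g_k(y)-g_k(z)\big]\\
&+\beta_k\big[\Phi(y)-\Phi(z)+D_\Psi(z,x_k)-D_\Psi(y,x_k)\big].
\end{aligned}\tag{3}
$$

*Proof.* By (2),

$$P+\langle p_{k+1},\cdot\rangle=(1-\beta_k)\big(P+\langle p_k,\cdot\rangle\big)+\beta_k\big(P+\langle e(x_k),\cdot\rangle\big).$$

The function $P+\langle e(x_k),\cdot\rangle$ differs from $\Phi-D_\Psi(\cdot,x_k)$ by a constant. Evaluate at $y$ and $z$ and subtract. $\square$

### 3.1 Finite-time convergence

**Proposition 1.** Suppose Assumption 1 holds, $\beta_k\le1/(d+1)$ for all $k$, and play is at equilibrium. For every $p_0$, the sequence $\Phi(x_k)$ is non-increasing and

$$
(1-\lambda_k)\big(\Phi(x_k)-\Phi^\dagger\big)\le\lambda_k\,g_0(x^\dagger). \tag{4}
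$$

No continuity or differentiability of the equilibrium in $p$ is needed, and the optimum may lie on the boundary of $X$.

*Proof.* Since $x_j$ is an equilibrium, for every $z\in X$,

$$g_j(z)=\langle\nabla P(x_j)+p_j,z-x_j\rangle+D_P(z,x_j)\ge D_P(z,x_j).$$

As $\beta_jd\le1-\beta_j$, Assumption 1 gives $\beta_jD_\Psi(z,x_j)\le(1-\beta_j)g_j(z)$. Taking $z=x_{j+1}$ in (3), we obtain

$$
g_{j+1}(y)\le(1-\beta_j)g_j(y)+\beta_j\big[\Phi(y)-\Phi(x_{j+1})\big],\qquad y\in X. \tag{5}
$$

The choice $y=x_j$ shows that $\Phi(x_{j+1})\le\Phi(x_j)$.

Now fix $k$ and put $E=\Phi(x_k)-\Phi^\dagger$. For $j<k$, monotonicity and (5) with $y=x^\dagger$ give

$$g_{j+1}(x^\dagger)+E\le(1-\beta_j)\big(g_j(x^\dagger)+E\big).$$

Hence $E\le\lambda_k(g_0(x^\dagger)+E)$, which is (4). $\square$

### 3.2 Global convergence with learning agents

**Proposition 2.** Let $P$ be strictly convex and $\Psi$ convex. Suppose that $\beta_k\to0$, $\sum_k\beta_k=\infty$ and $g_k(x_k)\to0$. Then, for every $p_0$, we have $x_k\to x^\dagger$ and $p_k\to e(x^\dagger)$.

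The hypothesis $g_k(x_k)\to0$ is the tracking property that [1] derives from its assumptions on step sizes and learning rules. The hypotheses on $P$ and $\Psi$ hold for all continuously differentiable, convex, strictly increasing latencies. The local convergence result of [1] for routing games is therefore global in edge flows and tolls, and its regularity condition is unnecessary.

*Proof.* The sequence $p_k$ is bounded, since it stays in the convex hull of $p_0$ and $e(X)$. We first note that

$$
g_k(y_k)\to0\ \text{ implies }\ y_k-x_k\to0. \tag{6}
$$

Indeed, if $(p,y,x)$ is a limit point of $(p_k,y_k,x_k)$, then both $y$ and $x$ minimize the strictly convex function $P+\langle p,\cdot\rangle$.

Let $z_k$ be the equilibrium under $p_{k+1}$. Then $g_k(z_k)\le\|p_{k+1}-p_k\|\operatorname{diam}X\to0$, so $D_\Psi(z_k,x_k)\to0$ by (6). Taking $y=x^\dagger$ and $z=z_k$ in (3) gives

$$g_{k+1}(x^\dagger)\le(1-\beta_k)g_k(x^\dagger)+\beta_kD_\Psi(z_k,x_k).$$

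Since $\sum_k\beta_k=\infty$, it follows that $g_k(x^\dagger)\to0$. Now (6) gives $x_k\to x^\dagger$, and (2) gives $p_k\to e(x^\dagger)$. $\square$

## 4 Applications to Congestion Games

### 4.1 The optimal number of toll revisions

**Theorem 1.** Let $d\ge1$ be an integer and assume equilibrium play.

(i) In every congestion game of order $d$, update (2) with $p_0=0$ and $\beta_j\le1/(d+1)$ satisfies

$$
\Phi(x_k)\le\frac{\Phi^\dagger}{1-\frac d{d+1}\lambda_k}\qquad\text{for all }k\ge0. \tag{7}
$$

In particular, with $\beta_j=1/(d+1)$, we have $\Phi(x_k)\le(1+\varepsilon)\Phi^\dagger$ whenever $k+1\ge(d+1)\ln(1+1/\varepsilon)$.

(ii) Fix (E1) or (E2), an integer $H\ge0$ and $\eta>0$. There is a distribution over single-population games, each latency being constant or a multiple of $w^d$, on which every mechanism satisfies, with probability at least $1-\eta$,

$$
\Phi(x_k)\ge\Big(1+\frac{\exp(-30H/d)}{720}\Big)\Phi^\dagger\qquad\text{for all }k\le H. \tag{8}
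$$

Consequently, for $\varepsilon\le10^{-3}$, the number of revisions necessary and sufficient for a $(1+\varepsilon)$-optimal flow is $\Theta(d\log(1/\varepsilon))$ in both environments, with absolute implied constants.

*Proof of (i).* By (1) and the monotonicity in Proposition 1,

$$g_0(x^\dagger)=P(x^\dagger)-P(x_0)\le\Phi^\dagger-\frac{\Phi(x_0)}{d+1}\le\Phi^\dagger-\frac{\Phi(x_k)}{d+1}.$$

Substituting in (4) gives $\Phi(x_k)-\Phi^\dagger\le\frac d{d+1}\lambda_k\Phi(x_k)$, which is (7). For the last claim, use $(d/(d+1))^{k+1}\le\exp(-(k+1)/(d+1))$. $\square$

Part (ii) is proved in Appendix A. The idea is that avoiding an edge with latency $w^d$ and flow close to $1$ saves a traveler at most $1$, but saves society about $d+1$. We can therefore line up about $d/6$ families of socially useful detours, each privately worse than the previous one. Any toll vector uncovers at most one new family.

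We then stack $\Theta(\log(1/\varepsilon))$ such levels with geometrically decreasing weights. The levels cannot be explored in parallel, because routes uncovered early may avoid any edges of the later levels and so absorb whatever tolls are placed there. These same routes are socially inferior on their own level, so they cannot substitute for the undiscovered ones.

**Remark 1.** The hard games for (E1) can be drawn on a known series-parallel graph with one origin-destination pair and a hidden set of admissible paths. They become easy if the operator has both subsidies and advance knowledge of all latencies. In that case the toll $p_a=-\frac d{d+1}l_a(0)$ is optimal at once, as observed in [18].

### 4.2 The exact price of anarchy after $k$ revisions

Fix step sizes $\beta_j\le1/(d+1)$ and let $p_0=0$. Let $\mathrm{PoA}_k(d)$ be the least $\rho$ such that (2) gives $\Phi(x_k)\le\rho\,\Phi^\dagger$ under equilibrium play in every game of order $d$.

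**Proposition 3.**

(i) $\mathrm{PoA}_k(1)=4/(4-\lambda_k^2)$. For $\beta_j=1/2$, this equals $4^{k+1}/(4^{k+1}-1)$.

(ii) For $d\ge2$,

$$1-\lambda_k+\frac{\lambda_k}{d+1}\ \le\ \frac1{\mathrm{PoA}_k(d)}\ \le\ 1-\lambda_k+\frac3{\sqrt{d-1}}.$$

In particular, if $\beta_j=1/(d+1)$, $d\to\infty$ and $k/d\to t>0$, then $\mathrm{PoA}_k(d)\to1/(1-\exp(-t))$.

In both parts, the lower bound on $\mathrm{PoA}_k$ comes from a network of two parallel links.

Without tolls, the price of anarchy is unbounded as $d$ grows. By (7), once the step sizes sum to one it is below $1.59$ for every $d$. The proof of Proposition 3 is in Appendix B.

### 4.3 No-regret travelers

Suppose the toll $p_k$ stays in force during a period $I_k$ of $T_k$ days, and the daily flows $x^t\in X$ are arbitrary. The travelers' total regret in that period is

$$\mathrm{Reg}_k=\max_{z\in X}\sum_{t\in I_k}\langle l(x^t)+p_k,\,x^t-z\rangle,\qquad l(x)=(l_a(x_a))_a.$$

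This is their total cost minus what they would have paid on their best fixed routes. The operator averages the measured externalities:

$$
p_0=0,\qquad p_{k+1}=q\,p_k+\frac{1-q}{T_k}\sum_{t\in I_k}e(x^t),\qquad q=\frac{2d}{2d+1}. \tag{9}
$$

**Proposition 4.** In every game of order $d$, for every sequence of flows and every $k\ge1$,

$$
\frac1{T_k}\sum_{t\in I_k}\Phi(x^t)-\Phi^\dagger\le(2d+1)\Big(q^k\Phi^\dagger+2d\sum_{j=0}^kq^{k-j}\frac{\mathrm{Reg}_j}{T_j}\Big). \tag{10}
$$

If $T_k=\lceil q^{-k/2}\rceil$ and periods $0,\dots,n$ last $T$ days in total, then $n\le(4d+2)\ln T$ and

$$
\sum_{k=1}^n\sum_{t\in I_k}\big(\Phi(x^t)-\Phi^\dagger\big)\le4(2d+1)^2\Big(\Phi^\dagger+2d\sum_{j=0}^n\mathrm{Reg}_j\Big). \tag{11}
$$

Thus $O(d\log T)$ toll changes bound society's regret by the travelers' own regret, with constants depending only on $d$. The proof is in Appendix C.

## 5 Concluding Remarks

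The externality update is decentralized and stores one number per edge. We have shown that, up to a constant factor, it also needs the fewest revisions of any mechanism over non-atomic congestion games.

Our upper bounds cover all networks, whereas the lower bound uses restricted sets of admissible routes. We do not know whether the dependence on $d$ can be improved when every path of the network is admissible, or when the operator has both subsidies and full knowledge of the latencies. The exact value of $\mathrm{PoA}_k(d)$ for fixed $d\ge2$ and $k\ge1$ also remains open.

## Appendix A. Proof of Theorem 1(ii)

### A.1 The random game

Set

$$n=\lceil d/6\rceil,\qquad L=\lfloor H/n\rfloor+1,\qquad T=nL>H,\qquad K=3n+16d,\qquad\alpha_i=128^{-i}.$$

Let $N$ be a large integer. Put $\Delta=\lceil N^{2/3}\rceil$ and $s_j=6(n-j)\Delta$ for $0\le j<n$. We take $N$ large enough that $s_0\le N/200$. There is one population, of mass $1$.

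**Levels.** For $i=0,\dots,L-1$, level $i$ consists of $KN$ edges, each with latency $\alpha_iw^d/N$. Partition it uniformly at random into blocks $B_{i,1},\dots,B_{i,K}$ of size $N$. Call the first $3n$ blocks *early* and the other $16d$ blocks *late*.

**Routes.** The admissible routes form families $\mathcal R_0,\dots,\mathcal R_T$. A route consists of an access part, described below, and all edges of each level $h$ except an *omitted set* $S_h$ of exactly $3N$ edges.

Write $k=in+j$ with $0\le j<n$. The family $\mathcal R_k$ allows every combination of omitted sets with the following properties.

- For $h<i$, the set $S_h$ is a union of two early blocks and one late block.
- For $h=i$, we have $|S_i\setminus U|\le s_j$ for some union $U$ of three of the blocks $B_{i,1},\dots,B_{i,3j+3}$.
- For $h>i$, the set $S_h$ is arbitrary.

For $\mathcal R_T$ we have $i=L$, so the first rule applies on every level.

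**Access.** Define $f_0=0$ and, for $k=in+j<T$,

$$f_{k+1}-f_k=\begin{cases}3.3\,\alpha_i,&j<n-1,\\ 1.1\,\alpha_i,&j=n-1.\end{cases}$$

The access part of a route in $\mathcal R_k$ has total latency $f_k$. Its form depends on the environment.

- In (E1), a pool of access edges is partitioned uniformly at random into classes $G_0,\dots,G_T$ with $|G_k|=N^{T-k}$. Edges of $G_k$ have constant latency $f_k$. A route in $\mathcal R_k$ uses any one edge of $G_k$.
- In (E2), there are access edges $a_1,\dots,a_T$, where $a_k$ has constant latency $f_k-f_{k-1}$. A route in $\mathcal R_k$ uses $a_1,\dots,a_k$.

All partitions are independent. The operator's initial information does not depend on them.

For Remark 1, place the pool edges in parallel. Follow them by the level edges in series, each with a parallel bypass of zero latency. A toll on a bypass is equivalent to the opposite toll on its level edge, which (E1) already permits.

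### A.2 Each step uncovers at most one family

Let $\Gamma_k$ be the game restricted to $\mathcal R_0\cup\dots\cup\mathcal R_k$. For $k=in+j<T$, let $\mathcal F_k$ consist of the mechanism's random seed, all blocks of levels $h<i$, the blocks $B_{i,1},\dots,B_{i,3j+3}$ and, in (E1), the classes $G_0,\dots,G_k$. Let $\mathcal F_{-1}$ consist of the seed alone. The routes of $\Gamma_k$ and the latencies on them are determined by $\mathcal F_k$.

Consider an *auxiliary run* in which the mechanism is shown, at step $k$, the least-norm equilibrium of $\Gamma_k$ under $p_k$. In this run $p_k$ is determined by $\mathcal F_{k-1}$.

Fix $k=in+j<T$. Order the edges of level $i$ by decreasing toll under $p_k$, breaking ties by a fixed labeling. Let $A_m$ be the set of the first $m$ edges. Call step $k$ *good* if:

- **(a)** $\big||B_{i,b}\cap A_m|-|B_{i,b'}\cap A_m|\big|\le2\Delta$ for all $m$ and all $b,b'>3j$;
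- **(b)** in (E1), the least-tolled edge of $G_k\cup\dots\cup G_T$, with ties broken by the labeling, lies in $G_k$.

Given $\mathcal F_{k-1}$, the sets $A_m$ are fixed, and each $B_{i,b}$ with $b>3j$ is a uniformly random $N$-subset of the edges not yet assigned to a block. By Hoeffding's inequality for sampling without replacement [19], $|B_{i,b}\cap A_m|$ deviates from its mean by more than $\Delta$ with probability at most $2\exp(-2\Delta^2/N)$. This mean does not depend on $b$.

Similarly, (b) has conditional probability $|G_k|/\sum_{k'\ge k}|G_{k'}|\ge1-1/N$. So all $T$ steps are good except with probability at most

$$T\big(2K^2N\exp(-2N^{1/3})+1/N\big),$$

which is below $\eta$ for large $N$.

**Lemma 2.** Suppose step $k$ is good, and let $r'\in\mathcal R_{k'}$ with $k'>k$. There is a route $r\in\mathcal R_k$ that is strictly cheaper than $r'$ under $p_k$ at every feasible flow.

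*Proof.* On every level $h\ne i$, let $r$ omit the same set as $r'$. The rules for $\mathcal R_k$ allow this. In (E1), let $r$ use the access edge from (b). In (E2), its access edges are a subset of those of $r'$, and tolls are non-negative. In either environment, the access part of $r$ is cheaper than that of $r'$ by at least $f_{k+1}-f_k$.

It remains to choose the set that $r$ omits on level $i$. Let $S'$ be the set omitted there by $r'$. There is a union $U'$ of three blocks with $|S'\setminus U'|\le s_j-6\Delta$. Let $\tau$ be the number of these blocks with index greater than $3j+3$. Then $\tau\le3$. If $j=n-1$, then $S'$ consists of two early blocks and one late block, and $\tau=1$. In all cases,

$$f_{k+1}-f_k\ge(\tau+0.1)\alpha_i. \tag{12}$$

Replace these $\tau$ blocks by distinct blocks among $B_{i,3j+1},B_{i,3j+2},B_{i,3j+3}$ that are not already in $U'$. This is possible because $U'$ contains at most $3-\tau$ of them. Call the resulting union $U$. By (a), for every $m$,

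$$|S'\cap A_m|\le|U'\cap A_m|+s_j-6\Delta\le|U\cap A_m|+s_j.$$

Add to $U$ the first $s_j$ edges outside $U$, and let $S$ consist of the first $3N$ edges of the enlarged set. Then $|S\setminus U|\le s_j$, so $r$ may omit $S$. Moreover, for every $m$,

$$|S\cap A_m|=\min\{3N,\ m,\ |U\cap A_m|+s_j\}\ge|S'\cap A_m|.$$

Since $|S|=|S'|$, the total toll on $S$ is at least the total toll on $S'$. Thus $r$ pays no more toll than $r'$ on level $i$.

Finally,

$$|S'\setminus S|\le|S'\setminus U'|+|U'\setminus U|+|U\setminus S|\le\tau N+2s_j<(\tau+0.1)N.$$

Each edge of level $i$ has latency at most $\alpha_i/N$. The latency of $r$ on this level therefore exceeds that of $r'$ by less than $(\tau+0.1)\alpha_i$. Together with (12), this proves the lemma. $\square$

By Lemma 2, at a good step the full game and $\Gamma_k$ have the same equilibrium route flows under $p_k$. If all steps are good, induction on $k$ shows that the true run coincides with the auxiliary run. Hence, with probability at least $1-\eta$, none of $x_0,\dots,x_{T-1}$ uses a route of $\mathcal R_T$.

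### A.3 Flows that avoid $\mathcal R_T$ are suboptimal

Let $y$ be the edge flow obtained by spreading the population uniformly over $\mathcal R_T$. It equals $u=1-\frac2{3n}$ on early edges and $v=1-\frac1{16d}$ on late edges.

Bernoulli's inequality gives $v^d\ge15/16$. We also have $u^d\le1/3$. This is clear for $n=1$. For $n\ge2$ we have $d\ge6n-5\ge3n$, so $u^d\le\exp(-2)$. Therefore

$$\kappa:=v^d-u^d\in[29/48,\,1].$$

Since $n\le(d+5)/6$, the increments of $f$ belonging to level $h$ sum to

$$1.1(3n-2)\alpha_h\le0.55(d+1)\alpha_h. \tag{13}$$

Let $\pi(r)=\sum_{a\in r}\partial_a\Phi(y)$ be the marginal social cost of route $r$ at $y$. All routes of $\mathcal R_T$ have the same value $\pi^*$. If $r\in\mathcal R_k$ omits $\nu_h$ late edges on level $h$, then

$$\pi(r)-\pi^*=f_k-f_T+(d+1)\kappa\sum_h\alpha_h\Big(1-\frac{\nu_h}N\Big).$$

Let $k=in+j<T$. Then $\nu_h=N$ for $h<i$, $\nu_i\le s_j\le N/200$, and $\nu_h\le3N$ for $h>i$. Using (13) and $\sum_{h>i}\alpha_h\le\alpha_i/127$, we get

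$$\pi(r)-\pi^*\ge(d+1)\alpha_i\Big(\frac{199}{200}\cdot\frac{29}{48}-\frac2{127}-0.55\cdot\frac{128}{127}\Big)\ge\frac{(d+1)\alpha_{L-1}}{40}.$$

By convexity of $\Phi$, every flow $x$ that avoids $\mathcal R_T$ satisfies

$$\Phi(x)-\Phi(y)\ge\langle\nabla\Phi(y),x-y\rangle\ge\frac{(d+1)\alpha_{L-1}}{40}.$$

On the other hand, by (13) and $n\le d$,

$$\Phi(y)=f_T+\sum_h\alpha_h\big(3nu^{d+1}+16dv^{d+1}\big)\le\frac{128}{127}\big(0.55(d+1)+n+16d\big)\le18(d+1).$$

Hence $\Phi(x)\ge(1+\alpha_{L-1}/720)\,\Phi(y)\ge(1+\alpha_{L-1}/720)\,\Phi^\dagger$. Since $L-1\le6H/d$ and $6\ln128<30$, we have $\alpha_{L-1}\ge\exp(-30H/d)$. This proves (8). $\square$

## Appendix B. Proof of Proposition 3

**Upper bounds.** The left inequality in (ii) is (7).

For (i), write $l(x)=Ax+b$ with $A$ diagonal and $A,b\ge0$. Let $\langle y,z\rangle_A=y^\top Az$, with seminorm $\|\cdot\|_A$. Then $p_k=Au_k$, where $u_0=0$, $r_k=x_k-u_k$ and $u_{k+1}=u_k+\beta_kr_k$.

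Put $c_k=l(x_k)+p_k$. We have $\nabla\Phi(x_k)=c_k+Ar_k$, and $\langle c_k,z-x_k\rangle\ge0$ for all $z\in X$. Therefore

$$\Phi(z)\ge\Phi(x_k)+\langle r_k,z-x_k\rangle_A+\|z-x_k\|_A^2\ge\Phi(x_k)-\tfrac14\|r_k\|_A^2. \tag{14}$$

It thus suffices to prove that $\|r_k\|_A^2\le\lambda_k^2\Phi(x_k)$. This holds for $k=0$, since $r_0=x_0$.

For the inductive step, let $\xi=x_{k+1}-x_k$. The equilibrium conditions at steps $k$ and $k+1$ give

$$0\ge\langle c_{k+1}-c_k,\xi\rangle=\|\xi\|_A^2+\beta_k\langle r_k,\xi\rangle_A.$$

Hence $\sigma:=-\langle r_k,\xi\rangle_A-\|\xi\|_A^2\ge0$. The first inequality of (14) gives $\Phi(x_{k+1})\ge\Phi(x_k)-\sigma$. Since $r_{k+1}=(1-\beta_k)r_k+\xi$ and $2(1-\beta_k)\ge1$,

$$\|r_{k+1}\|_A^2\le(1-\beta_k)^2\|r_k\|_A^2-\sigma\le\lambda_{k+1}^2\big(\Phi(x_k)-\sigma\big)\le\lambda_{k+1}^2\Phi(x_{k+1}).$$

**Lower bounds.** Take two parallel links and unit demand. Given $l_1$, let $l_2$ be the constant $l_1(1)+(1-\lambda_k)l_1'(1)$. As long as all flow uses link 1, its toll at step $j$ is $(1-\lambda_j)l_1'(1)$ and the toll on link 2 is zero. This flow therefore remains an equilibrium through step $k$, and $\Phi(x_k)=l_1(1)$.

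For (i), take $l_1(w)=w$. Then $\Phi(x_k)=1$ and

$$\Phi^\dagger=\min_{w\in[0,1]}\{w^2+(2-\lambda_k)(1-w)\}=1-\lambda_k^2/4.$$

For (ii), let $\theta=(d-1)^{-1/2}$ and

$$l_1(w)=\theta\log_2\big(1+2^{(w-1+\theta)/\theta^2}\big).$$

Then $0<l_1'\le1/\theta$ and $0\le l_1''\le l_1'/\theta^2$, so the game has order $d$. Also $l_1(1-\theta)=\theta$ and $1\le l_1(1)\le2$. Sending mass $\theta$ over link 2 gives $\Phi^\dagger\le\theta+\theta l_2\le1-\lambda_k+3\theta$, while $\Phi(x_k)\ge1$. $\square$

## Appendix C. Proof of Proposition 4

We need a substitute for the inequality $D_P(z,x)\le g_k(z)$ when $x$ is not an equilibrium.

**Lemma 3.** In a game of order $d$, for all $x,z\in X$,

$$D_P(z,x)\le2g_k(z)+4d\,g_k(x).$$

*Proof.* For $\theta\in[0,1]$, put $z_\theta=x+\theta(z-x)$. We first show that

$$D_P(z_\theta,x)\le d\,\theta^2D_P(z,x). \tag{15}$$

Fix an edge $a$ with $z_a\ne x_a$ and write $w=x_a$. Let $h(s)=|l_a(w\pm s)-l_a(w)|$, where the sign is that of $z_a-w$. The edge contributes $\theta\int_0^{|z_a-w|}h(\theta s)\,ds$ to $D_P(z_\theta,x)$. So it suffices to show that $h(\theta s)\le d\,\theta\,h(s)$.

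If $z_a>w$, this holds because $h$ is convex and $h(0)=0$. If $z_a<w$, convexity of $l_a$ gives $h(\theta s)\le\theta s\,l_a'(w)$. By Definition 1, $l_a'(\zeta)/\zeta^{d-1}$ is non-increasing in $\zeta$, so

$$h(s)\ge l_a'(w)\int_{w-s}^w(\zeta/w)^{d-1}\,d\zeta\ge s\,l_a'(w)/d.$$

The last step holds because the integrand is non-decreasing and has mean $1/d$ on $[0,w]$. This proves (15).

Now take $\theta=1/(2d)$. Since $g_k$ and $P$ differ by an affine function,

$$
\begin{aligned}
0\le g_k(z_\theta)&=(1-\theta)g_k(x)+\theta g_k(z)-\theta D_P(z,x)+D_P(z_\theta,x)\\
&\le g_k(x)+\theta g_k(z)-\tfrac\theta2D_P(z,x).
\end{aligned}
$$

Rearranging proves the lemma. $\square$

Let $\delta_k=T_k^{-1}\sum_{t\in I_k}g_k(x^t)$. Convexity of $P$ gives $\delta_k\le\mathrm{Reg}_k/T_k$, as in [20].

By linearity, Lemma 1 holds for update (9), with $\beta_k=1-q$ and with $D_\Psi(\cdot,x_k)$ replaced by the average of $D_\Psi(\cdot,x^t)$ over $I_k$. By Assumption 1 and Lemma 3, this average at $z$ is at most $2d\,g_k(z)+4d^2\delta_k$.

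Take $y=x^\dagger$ in (3) and write $V_k=g_k(x^\dagger)$. Since $2d(1-q)=q$, the terms in $g_k(z)$ cancel, and for all $z\in X$,

$$V_{k+1}+(1-q)\big(\Phi(z)-\Phi^\dagger\big)\le q\,(V_k+2d\,\delta_k)+g_{k+1}(z). \tag{16}$$

By (1), $V_0\le\Phi^\dagger$. Choosing $z$ to be an equilibrium under $p_{k+1}$ gives, by induction,

$$V_k\le Q_k:=q^k\Phi^\dagger+2d\sum_{j<k}q^{k-j}\delta_j.$$

Next, average (16) over $z=x^t$ with $t\in I_{k+1}$, and use $V_{k+1}\ge0$. This bounds the mean excess cost in period $k+1$ by $(2d+1)(Q_{k+1}+\delta_{k+1})$, which implies (10).

Finally, let $T_k=\lceil q^{-k/2}\rceil$. For every $j\ge0$,

$$\sum_{k\ge j}T_kq^{k-j}\le\frac{2q^{-j/2}}{1-\sqrt q}\le4(2d+1)T_j.$$

Multiplying (10) by $T_k$, summing over $k$ and using $T_0=1$ gives (11). The bound on $n$ follows from $T\ge q^{-n/2}$ and $\ln(1/q)\ge1/(2d+1)$. $\square$

## References

[1] C. Maheshwari, K. Kulkarni, M. Wu and S. Sastry. Adaptive incentive design with learning agents. *IEEE Transactions on Automatic Control*, 71(6), 2026. Preprint, 2024.

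[2] C. Maheshwari, K. Kulkarni, M. Wu and S. Sastry. Dynamic tolling for inducing socially optimal traffic loads. arXiv:2110.08879.

[3] G. Sharon, J. P. Hanna, T. Rambha, M. W. Levin, M. Albert, S. D. Boyles and P. Stone. Real-time adaptive tolling scheme for optimized social welfare in traffic networks. *AAMAS*, 2017.

[4] H. Yang, Q. Meng and D.-H. Lee. Trial-and-error implementation of marginal-cost pricing on networks in the absence of demand functions. *Transportation Research Part B*, 2004.

[5] H. Ye, H. Yang and Z. Tan. Learning marginal-cost pricing via a trial-and-error procedure with day-to-day flow dynamics. *Transportation Research Part B*, 2015.

[6] G. Vasileiou, L. Zhang and S. Zhang. Incentive design without hypergradients: a social-gradient method. arXiv:2604.11346.

[7] U. Bhaskar, K. Ligett, L. J. Schulman and C. Swamy. Achieving target equilibria in network routing games without knowing the latency functions. arXiv:1408.1429.

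[8] S. Barman, U. Bhaskar and C. Swamy. Computing optimal tolls in routing games without knowing the latency functions. arXiv:1505.04897.

[9] Q. Cui, M. Fazel and S. S. Du. Learning optimal tax design in nonatomic congestion games. arXiv:2402.07437.

[10] T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 2002.

[11] P.-A. Chen and D. Kempe. Altruism, selfishness, and spite in traffic routing. *ACM EC*, 2008.

[12] F. Bach. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 2015.

[13] H. H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 2017.

[14] H. Lu, R. M. Freund and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 2018.

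[15] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, 2022.

[16] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.

[17] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] R. Colini-Baldeschi, M. Klimm and M. Scarsini. Demand-independent optimal tolls. arXiv:1708.02737.

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[20] A. Blum, E. Even-Dar and K. Ligett. Routing without regret: on convergence to Nash equilibria of regret-minimizing algorithms in routing games. *PODC*, 2006.
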